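\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{A Short Proof of the Incentive Ratio Bound\\ in Cobb--Douglas Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a Cobb--Douglas exchange economy with $m$ commodities, in which endowments are strictly positive and every commodity is demanded, both before and after one agent misreports her utility function. Polak proved that the misreport multiplies her utility by at most $m$. We prove this in a few lines, by allocating each commodity as in whichever of the two equilibria prices it lower and then adding up expenditures. The same inequality, together with a family of examples, gives the exact worst case over all such economies, with any number of agents. It is asymptotic to $m/\eu$.
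\end{abstract}

\section{Introduction}

In a competitive equilibrium agents take prices as given. When prices are computed from reported preferences, however, an agent can move them by lying, and she may end up with a bundle that she likes better. The \textit{incentive ratio} \cite{CDZ} is the worst-case factor by which she can raise her utility in this way. In Cobb--Douglas Fisher markets, where budgets are fixed, it equals $\eu^{1/\eu}$ \cite{CDZZ}. In an exchange economy a lie also changes the budgets, and Polak \cite{Polak} showed that the ratio is then unbounded in general. His main theorem says that it is at most the number $m$ of commodities, provided that endowments are strictly positive and every commodity is demanded under both reports.

We give a short proof of this theorem under the same assumptions. The idea is to splice the truthful and the manipulated equilibrium, taking each commodity from the one in which it is cheaper. At the spliced prices, each of the other agents spends at least the value of his endowment. Since markets still clear, the manipulator spends at most the value of hers, and the theorem follows. Beyond the definitions, we use only that a Cobb--Douglas agent spends fixed shares of his budget.

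The proof discards some nonnegative terms. By keeping part of them we also obtain the tight bound under these assumptions, which was left open in \cite{Polak}. With the number of agents unrestricted, it is given by $R_1=1$ and $R_m=R_{m-1}\exp(1/(\eu R_{m-1}))$.

\subsection*{Related work}

The only earlier proof of the bound $m$ that we know of is Polak's. It uses the implicit function theorem and the signs of an inverse Jacobian to find the report that maximises a given price. It then represents prices as a row of an adjugate matrix, which is nonzero by the Levy--Desplanques theorem, and shows by determinant identities that the manipulator's budget in this normalisation does not depend on her report. The commodity-by-commodity estimate in our proof is implicit in that argument \cite[Proposition 3 and Theorem 1]{Polak}. We derive it directly from the two given equilibria, without derivatives, matrices or uniqueness of equilibrium.

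The ingredients of our derivation have precedents. Chen, Deng, Tang, Zhang and Zhang \cite{CDTZZ} bound the incentive ratio by 2 in Fisher markets with weak gross substitutes. They value the manipulated bundle at the truthful prices, divide the commodities according to whether their prices fall, and apply market clearing to the spending of the truthful buyers. Huang, Tao, Yang and Zhou \cite{HTYZ} extend that argument to coalitions. The coordinatewise minimum of two price vectors, combined with Walras' law, is a classical tool for showing that equilibrium prices form a lattice under gross substitutes \cite{PS}, \cite{GSV}. Rescaling two price vectors to agree in a suitable coordinate is part of the textbook proof of uniqueness \cite[Section 17.F]{MWG}. What we add is to apply the minimum to equilibria of two different reports, with a new rescaling for each commodity. None of the results mentioned here is used in our proofs.

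\subsection*{Organisation}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:results} proves the bound $m$ (Theorem \ref{thm:main}) and afterwards determines the tight bound (Theorem \ref{thm:exact}). Section \ref{sec:conclusion} concludes.

\section{Preliminaries, Cobb--Douglas economies and equilibrium}
\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $\Delta_m=\{a\in\mathbb{R}^m_+ : \sum_k a_k=1\}$. Agents are indexed by $i,\ell\in[n]$ and commodities by $j,k\in[m]$.

\begin{definition}[Cobb--Douglas exchange economy]
Each agent $\ell$ has an endowment $e_\ell\in\mathbb{R}^m_+$ and a utility function $u_\ell(z)=\prod_{k} z_k^{\alpha_{\ell k}}$ on $\mathbb{R}^m_+$, where $\alpha_\ell\in\Delta_m$ and $0^0=1$.
\end{definition}

\begin{definition}[Competitive equilibrium]
Prices $p\in\mathbb{R}^m$ and bundles $x_1,\dots,x_n\in\mathbb{R}^m_+$ form an equilibrium $(p,x)$ if $\sum_\ell x_\ell=\sum_\ell e_\ell$ and each $x_\ell$ maximises $u_\ell$ over $\{z\in\mathbb{R}^m_+ : p\cdot z\le p\cdot e_\ell\}$.
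\end{definition}

An equilibrium remains one when $p$ is multiplied by a positive constant. At strictly positive prices, the optimal bundle of agent $\ell$ is given by the familiar Cobb--Douglas demand formula
\begin{equation}
\label{eq:demand}
p_k x_{\ell k}=\alpha_{\ell k}\,(p\cdot e_\ell) \qquad (k\in[m]).
\end{equation}

\subsection{Definition of the incentive ratio}

Suppose that agent $i$ reports exponents $\alpha'_i\in\Delta_m$ in place of $\alpha_i$, while $\alpha'_\ell=\alpha_\ell$ for $\ell\ne i$. Throughout, $(p,x)$ is any equilibrium for the profile $\alpha$ and $(p',x')$ is any equilibrium for the profile $\alpha'$. The endowments are the same in both.

\begin{definition}[Incentive ratio]
The incentive ratio with $m$ commodities is the supremum of $u_i(x'_i)/u_i(x_i)$, where $u_i$ is the true utility function. The supremum is taken over all $n$, all admissible endowments and profiles $\alpha,\alpha'$ as above, and all choices of the two equilibria.
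\end{definition}

\section{The incentive ratio in Cobb--Douglas markets}
\label{sec:results}

The admissible instances are those of \cite[Assumption 1]{Polak}.

\begin{assumption}
\label{ass}
We have $e_{\ell k}>0$ for all $\ell$ and $k$. In each of the profiles $\alpha$ and $\alpha'$, every commodity has a positive exponent for at least one agent.
\end{assumption}

This makes $p$ and $p'$ strictly positive. Indeed, if a commodity had a nonpositive price, an agent with a positive exponent for it could add any amount of it to his endowment within his budget, and would have no optimal bundle. Also $u_i(x_i)\ge u_i(e_i)>0$, so the ratio is well defined.

\begin{theorem}[Polak \cite{Polak}]
\label{thm:main}
Under Assumption \ref{ass}, $u_i(x'_i)\le m\,u_i(x_i)$. That is, the incentive ratio is at most $m$.
\end{theorem}

\begin{proof}
Fix a commodity $j$ and rescale $p'$ so that $p'_j=p_j$. Form prices $q$ and an allocation $y$ by copying the price and the allocation of each commodity from the equilibrium in which it is cheaper. Copy commodity $j$ from $(p',x')$ and break other ties arbitrarily. Then $q_k=\min\{p_k,p'_k\}$, and every market still clears: $\sum_\ell y_\ell=\sum_\ell e_\ell$.

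Let $\ell\ne i$. By \eqref{eq:demand}, $q_ky_{\ell k}$ equals $\alpha_{\ell k}(p\cdot e_\ell)$ or $\alpha_{\ell k}(p'\cdot e_\ell)$, so it is at least $\alpha_{\ell k}(q\cdot e_\ell)$. Summing over $k$ gives $q\cdot y_\ell\ge q\cdot e_\ell$. As this holds for every $\ell\ne i$, market clearing forces $q\cdot y_i\le q\cdot e_i$. Hence
\begin{equation}
\label{eq:key}
p_jx'_{ij}=q_jy_{ij}\le q\cdot y_i\le q\cdot e_i\le p\cdot e_i .
\end{equation}
The two ends of \eqref{eq:key} do not depend on the scaling of $p'$, so we may sum over $j$ to get $p\cdot x'_i\le m\,(p\cdot e_i)$. Thus agent $i$ can afford $x'_i/m$ at the prices $p$, and $u_i(x_i)\ge u_i(x'_i/m)=u_i(x'_i)/m$.
\end{proof}

\begin{remark}
The proof of $u_i(x'_i)\le m\,u_i(x_i)$ needs Assumption \ref{ass} only to make prices positive, and it never refers to what agent $i$ reported. The inequality therefore holds for any endowments and any report, Cobb--Douglas or not, whenever $p$ and $p'$ are strictly positive.
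\end{remark}

We now turn to the tight bound. For $a\in\Delta_m$, put $A_j=a_1+\dots+a_j$ and
\[
F_m(a)=\prod_{j:\,a_j>0}\left(\frac{A_j}{a_j}\right)^{a_j}.
\]
The $j$-th factor lies between $1$ and $a_j^{-a_j}$, so it tends to $1$ as $a_j\to0$. Hence $F_m$ is continuous on $\Delta_m$ and has a maximum, which we call $R_m$.

\begin{proposition}
\label{prop:F}
\begin{enumerate}
\item[i)] Under Assumption \ref{ass}, number the commodities so that $p'_k/p_k$ is nondecreasing in $k$. Then $u_i(x'_i)/u_i(x_i)\le F_m(\alpha_i)$.
\item[ii)] Let $a\in\Delta_m$ be strictly positive and let $r<F_m(a)$. There is an instance with $m$ agents and $m$ commodities that satisfies Assumption \ref{ass} and has $u_i(x'_i)/u_i(x_i)>r$.
\end{enumerate}
\end{proposition}

\begin{proof}
$i)$ Write $a=\alpha_i$, fix $j$ and rescale so that $p'_j=p_j$. In the proof of Theorem \ref{thm:main} we may now copy the commodities $k\le j$ from $(p',x')$ and the commodities $k>j$ from $(p,x)$. Keeping the terms $k\ge j$ of $q\cdot y_i$ in \eqref{eq:key}, we find
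\[
p_jx'_{ij}+\sum_{k>j}p_kx_{ik}\le p\cdot e_i .
\]
By \eqref{eq:demand} the sum equals $(1-A_j)(p\cdot e_i)$. So $p_jx'_{ij}\le A_j(p\cdot e_i)$, whereas $p_jx_{ij}=a_j(p\cdot e_i)$. Therefore $x'_{ij}/x_{ij}\le A_j/a_j$ whenever $a_j>0$. Raise this to the power $a_j$ and multiply over these $j$.

$ii)$ Let $0<\epsilon<1$. Agent $\ell\in[m]$ owns $\epsilon/m$ of every commodity and a further $1-\epsilon$ of commodity $\ell$, so that all supplies equal $1$. Each agent $\ell<m$ has utility $u_\ell(z)=z_{\ell+1}$. The manipulator is $i=m$, with true exponents $a$. She will only use strictly positive reports $b\in\Delta_m$, so Assumption \ref{ass} holds.

At prices $p\in\Delta_m$ the budgets are $w_\ell=(1-\epsilon)p_\ell+\epsilon/m$ for $\ell\in[m]$. Put $w_0=0$. By \eqref{eq:demand}, the equilibrium conditions under the report $b$ are
\[
p_k=w_{k-1}+b_kw_m \qquad (k\in[m]).
\]
The right-hand sides define an affine map of $\Delta_m$ into itself with strictly positive values. It has a fixed point by Brouwer's theorem, so an equilibrium exists. Choose one for each $\epsilon$.

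As $\epsilon\to0$, any limit point $\bar p\in\Delta_m$ of these prices satisfies $\bar p_1=b_1\bar p_m$ and $\bar p_k=\bar p_{k-1}+b_k\bar p_m$ for $k\ge2$. Thus $\bar p_k=(b_1+\dots+b_k)\bar p_m$, and in particular $\bar p_m>0$. The amount of commodity $k$ that the manipulator receives therefore satisfies
\[
\frac{b_kw_m}{p_k}\longrightarrow\frac{b_k}{b_1+\dots+b_k}.
\]
For the truthful report $b=a$, her utility tends to $1/F_m(a)$. Now let $0<\delta<1$ and let her report $b_k$ proportional to $\delta^{m-k}$. The limit above becomes $1/(1+\delta+\dots+\delta^{k-1})\ge1-\delta$ for every $k$, so her true utility tends to at least $1-\delta$. The ratio thus tends to at least $(1-\delta)F_m(a)$. It exceeds $r$ if we take first $\delta$ and then $\epsilon$ small enough.
\end{proof}

\begin{theorem}
\label{thm:exact}
Under Assumption \ref{ass}, with the number of agents unrestricted, the incentive ratio with $m$ commodities equals $R_m$, and $m$ agents suffice to approach it. We have
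\[
R_1=1,\qquad R_m=R_{m-1}\exp\left(\frac{1}{\eu R_{m-1}}\right)\quad(m\ge2),\qquad \lim_{m\to\infty}\frac{R_m}{m}=\frac1\eu .
\]
\end{theorem}

\begin{proof}
The first assertion follows from Proposition \ref{prop:F}, since $F_m$ is continuous and the strictly positive vectors are dense in $\Delta_m$.

Clearly $R_1=1$. For $m\ge2$, write $a=((1-t)c,\,t)$ with $c\in\Delta_{m-1}$ and $t\in[0,1]$. With the convention $0\ln0=0$, we have $\ln F_m(a)=(1-t)\ln F_{m-1}(c)-t\ln t$. Hence
\[
\ln R_m=\max_{0\le t\le1}\bigl[(1-t)\ln R_{m-1}-t\ln t\bigr]=\ln R_{m-1}+\frac{1}{\eu R_{m-1}},
\]
because the bracket is concave in $t$ and stationary at $t=1/(\eu R_{m-1})\in(0,1)$.

Finally, $R_m-R_{m-1}=R_{m-1}\bigl(\exp(1/(\eu R_{m-1}))-1\bigr)\ge1/\eu$, so $R_m\to\infty$. The same formula then shows that $R_m-R_{m-1}\to1/\eu$, whence $R_m/m\to1/\eu$.
\end{proof}

Table \ref{tab:overview} sets these values beside the earlier bounds.

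\begin{table}[!h]
\caption{The incentive ratio of Cobb--Douglas exchange economies under Assumption \ref{ass}, with the number of agents unrestricted.}
\label{tab:overview}
\begin{center}
\begin{tabular}{l c c}
\hline
Commodities & Polak \cite{Polak} & Theorem \ref{thm:exact} \\
\hline
$m=2$ & $\eu^{1/\eu}$ & $\eu^{1/\eu}\approx1.445$ \\
$m=3$ & between about $1.50$ and $3$ & $R_3\approx1.864$ \\
$m\to\infty$ & at most $m$ & $(1+o(1))\,m/\eu$ \\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

In a Cobb--Douglas exchange economy with positive equilibrium prices, no misreport gives an agent more of a commodity than her whole budget would buy at the truthful prices. Splicing the two equilibria shows this by adding up expenditures, and Polak's bound follows at once. Under Assumption \ref{ass}, the same construction gives the exact ratio, which grows linearly in $m$. Our extremal economies have as many agents as commodities, and we have not determined the exact ratio when there are fewer agents.

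\end{document}
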